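# The iterates of the affine scaling algorithm for semidefinite programming need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear programs with an optimal solution, the iterates of the dual affine scaling algorithm have a limit, whatever the degeneracy and whatever the fraction $\lambda$ of the step to the boundary. We show that this is false for semidefinite programs. For each $\lambda\in(0,1)$ we build a strictly complementary program with three variables, a compact feasible region and many redundant blocks, on which an open set of starting points leads to two accumulation points. With two variables the iterates always converge. A variant of the construction makes part of the variables follow, within a given tolerance, any sequence that the step rule allows in a compact convex part of the interior of a given bounded spectrahedron. For $\lambda>\sqrt{2/3}$ we give a divergent sequence of iterates for a nondegenerate program. Finally, we give one program with seven variables on which, from almost every starting point, all sufficiently small $\lambda$ lead to a circle of accumulation points.

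**key words.** affine scaling algorithm, semidefinite programming, convergence, degeneracy.

## 1. Introduction

This paper is about the dual affine scaling algorithm for semidefinite programs $\Pi$:

$$\text{minimize}\quad c^tx,\qquad\text{subject to}\quad S(x)=S_0+x_1A_1+\dots+x_nA_n\succeq0. \tag{1.1}$$

The matrices are symmetric, $m\times m$ and possibly block diagonal. We write $\mathcal F$ for the feasible region and $\mathcal F^+$ for the set where $S(x)\succ0$. Extending the terminology of [M1], we say that $\Pi$ is *acceptable* if it has an optimal solution, $c\ne0$, $\mathcal F^+\neq\emptyset$ and the $A_i$ are linearly independent. With the barrier $B=-\log\det S$, the algorithm is

$$x^{k+1}=x^k-\lambda\,\theta_k\,d(x^k),\qquad d(x)=\nabla^2B(x)^{-1}c, \tag{1.2}$$

where $x^0\in\mathcal F^+$, $\lambda\in(0,1)$, and $\theta_k$ is the largest $\theta$ with $x^k-\theta d(x^k)\in\mathcal F$. Diagonal matrices give the usual algorithm for linear programs.

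For linear programs, the existence of a limit and its optimality are separate questions. The limit always exists, because $\|d(x)\|\le K_\Pi\,c^td(x)$ on $\mathcal F^+$; see [TL], [MTW] and the proof by sorting the slacks in [M1]. It is optimal if $\lambda\le2/3$ [TM], but it may not be for $\lambda=0.999$ [M2]. For semidefinite programs, Muramatsu [Mu] settled the second question with an example in which the iterates converge to a point that is not optimal. We settle the first one, for which we know of no earlier answer.

There were reasons to expect a limit. A continuous affine scaling trajectory satisfies $\nabla B(x(t))=\nabla B(x^0)-tc$. It is therefore semialgebraic, and it converges if it is bounded (compare [GS], [HKR]). The oscillations found by Hall and Vanderbei [HV] affect the dual estimates and not the convergence of $x^k$. The divergent central paths and Bregman sequences of Bolte and Pauwels [BP] come from specially built convex functions, whereas our barrier is the standard one.

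Our first idea is to use blocks

$$\begin{pmatrix}s&y\\ y&\ell(z)\end{pmatrix}\succeq0, \tag{1.3}$$

with $\ell$ affine. If $s$ and $y$ tend to $0$ while $u=y^2/s$ stays away from $0$, such a block keeps acting on $z$. Linear restrictions cannot do that. The second idea is to let a restriction on $z$ block the step, so that the length of the step controls $u$. As in the work of Deza, Nematollahi, Peyghami and Terlaky on the central path [DNPT], we shape the barrier by repeating redundant restrictions.

Let $\mathcal K=\{z\in\mathbb R^r: Z(z)\succeq0\}$ be bounded, with $Z$ affine and $\mathcal K^+=\{z:Z(z)\succ0\}\ne\emptyset$. Let $H(z)$ be the Hessian of $-\log\det Z$. We consider two objectives, and set

$$\kappa(u)=1+u\ \text{ for the objective } s,\qquad \kappa(u)=2u\ \text{ for the objective } y .$$

**Lemma 1.** *Fix one of these objectives. Let $I\subset(0,1)$ be a compact interval, $G:I\to\mathbb R^r$ a $C^1$ function, $\mathcal C\subset\mathcal K^+$ a compact set and $\epsilon>0$. The set $\{y^2\le s\}\times\mathcal K$ has a description, by $Z(z)\succeq0$ and finitely many blocks (1.3) with $\ell\ge1$ on $\mathcal K$, with the following property. For $y>0$ and $(u,z)\in I\times\mathcal C$, the direction $-d$ is a positive multiple of*

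$$\big(-\tilde\kappa(u,z)\,s,\ -y,\ \tilde v(u,z)\big), \tag{1.4}$$

*where $(\tilde\kappa,\tilde v)$ is within $\epsilon$ of $(\kappa(u),H(z)^{-1}G(u))$ in the $C^1$ norm.*

The function $G$ is arbitrary. In section 2 we prove Lemma 1 and choose $G$ to obtain our main result.

**Theorem 1.** *Let $\lambda\in(0,1)$ and $a=\lambda/(2-\lambda)$. There is an acceptable program in three variables $(s,y,z)$, with compact $\mathcal F$ and blocks of order at most two, and there is a nonempty open set of starting points for which*

$$x^{2k}\to(0,0,-a),\qquad x^{2k+1}\to(0,0,a).$$

*The program can be chosen to satisfy either one of the following:*

*(a) both accumulation points are optimal, and there is a strictly complementary pair of primal and dual solutions;*

*(b) the optimal solution is unique, and neither accumulation point is optimal.*

Thus even the steps $x^{k+1}-x^k$ need not tend to $0$. Much more is possible. If $z\in\mathcal K$ is one of the restrictions, the step rule forces $z^{k+1}\in(1-\lambda)z^k+\lambda\mathcal K$. In section 3 we show that, away from the boundary of $\mathcal K$ and up to a tolerance, nothing else is forced.

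**Theorem 2.** *Let $\lambda\in(0,1)$, $\epsilon>0$, and let $\mathcal C\subset\mathcal K^+$ be compact and convex. There is an acceptable program in the variables $(s,y,w,z)$, with objective $s$ and $\mathcal F=\{y^2\le s\le1\}\times[-1,1]\times\mathcal K$, with the following property. For every sequence with $\zeta^0\in\mathcal C$ and $\zeta^{k+1}\in(1-\lambda)\zeta^k+\lambda\,\mathcal C$, there is a starting point for which $s^k\to0$ and $\|z^k-\zeta^k\|\le\epsilon$ for all $k$.*

These programs are degenerate and depend on $\lambda$. One may therefore hope that nondegeneracy, or a short step on a fixed program, restores convergence. Sections 4 and 5 show that neither does.

**Theorem 3.** *For every $\lambda\in(\sqrt{2/3},1)$ there is $R\in(0,1)$ such that the program*

$$\text{minimize } y_1+y_2\quad\text{subject to}\quad \begin{pmatrix}s_1&y_1\\ y_1&1+z\end{pmatrix}\succeq0,\quad \begin{pmatrix}s_2&y_2\\ y_2&1-z\end{pmatrix}\succeq0,\quad -R\le z\le R,\quad y_1+y_2\ge-1 \tag{1.5}$$

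*has a starting point whose iterates have exactly two accumulation points.*

The program (1.5) is acceptable, although its feasible region is unbounded. Its two blocks mean $s_1\ge y_1^2/(1+z)$ and $s_2\ge y_2^2/(1-z)$. It is nondegenerate: at every feasible point the gradients of the binding restrictions are linearly independent.

**Theorem 4.** *There is an acceptable program with seven variables, compact $\mathcal F$ and blocks of order at most two, with the following property. For every $x^0\in\mathcal F^+$ outside a proper algebraic subset there is $\bar\lambda>0$ such that, if the $k$th step uses a fraction $\lambda_k\in(0,\bar\lambda]$ and $\sum\lambda_k^2=\infty$, then the set of accumulation points of $x^k$ is a circle of optimal solutions.*

In particular, this holds for every constant $\lambda\le\bar\lambda$. In section 6 we show that the number of variables in Theorem 1 cannot be reduced.

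**Theorem 5.** *If $\Pi$ is acceptable and has two variables, then $x^k$ converges for every $x^0\in\mathcal F^+$ and every choice of fractions $\lambda_k\in(0,1)$.*

We do not know whether divergence can occur for an open set of data and starting points at the same time.

One observation is used throughout. A linear restriction that involves only $c^tx$ adds a multiple of $cc^t$ to $\nabla^2B$, so it changes $d(x)$ only by a positive factor. If it is an upper bound on $c^tx$, it does not change the iterates at all.

## 2. Divergence for three variables

**Proof of Lemma 1.** We first look at one block. Let $\psi=-\log(s\ell-y^2)$, $\xi=y^2/(s\ell)$ and

$$g(\xi)=\frac{\xi}{(1-\xi)^2}.$$

The partial derivatives of $\psi$ satisfy $s\psi_s=\ell\psi_\ell=-1/(1-\xi)$ and $y\psi_y=2\xi/(1-\xi)$. Let a prime denote the derivative in the direction $(s\delta_s,y\delta_y,\ell\delta_\ell)$, and put $e=2\delta_y-\delta_s-\delta_\ell$. Then $\xi'=\xi e$ and

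$$s\psi_s'=\frac{\delta_s}{1-\xi}-g(\xi)e,\qquad \ell\psi_\ell'=\frac{\delta_\ell}{1-\xi}-g(\xi)e,\qquad y\psi_y'=2g(\xi)e-\frac{2\xi\,\delta_y}{1-\xi}. \tag{2.6}$$

Next we claim that the functions $u\mapsto g(u/\alpha)$, for $\alpha=2,3,\dots$, span a dense subspace of $C^1(I)$. Since $g(\xi)=\sum_{j\ge1}j\xi^j$, for each $p\geq1$ we have

$$\alpha^p\Big(g(u/\alpha)-\sum_{j<p}j(u/\alpha)^j\Big)\to p\,u^p\quad\text{in }C^1(I)\text{ as }\alpha\to\infty .$$

By induction on $p$, the closure of the span contains $u,u^2,u^3,\dots$. As $0\notin I$, the claim follows from the theorem of Weierstrass. Since $\kappa<2$ on $I$, we can choose finitely many $\alpha_i\ge2$ and $\beta_i\in\mathbb R^r$ such that

$$\hat G(u)=(\kappa(u)-2)\sum_i g(u/\alpha_i)\,\beta_i$$

is as close to $G$ as we wish in $C^1(I)$.

Let $N$ be a large integer and $\ell_i(z)=\alpha_i(1+\beta_i^tz/N)$. Then $\ell_i>1$ on $\mathcal K$. Take the block $Z(z)$, $N^2$ copies of (1.3) with $\ell=1$, and $N$ copies of (1.3) with $\ell=\ell_i$ for each $i$. These blocks describe $\{y^2\le s\}\times\mathcal K$, and

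$$B=-N^2\log(s-y^2)-N\sum_i\log(s\ell_i(z)-y^2)-\log\det Z(z).$$

We look for a vector $D$ of the form (1.4) such that $\nabla^2B\,D$ is a multiple of $c$. Put $\xi_i=u/\ell_i(z)$ and $\delta_i=\beta_i^t\tilde v/(N+\beta_i^tz)$. By (2.6), the $z$ components of $\nabla^2B\,D$ vanish when

$$H(z)\tilde v+\sum_i\frac{\beta_i}{1+\beta_i^tz/N}\Big(\frac{\delta_i}{1-\xi_i}-g(\xi_i)(\tilde\kappa-2-\delta_i)\Big)=0. \tag{2.7}$$

One more component must vanish: the $y$ component for the objective $s$, and the $s$ component for the objective $y$. Multiply the first by $y/(2N^2)$ and the second by $-s/N^2$. The condition becomes, respectively,

$$g(u)(\tilde\kappa-2)+\frac{u}{1-u}+\frac{E}{N}=0\qquad\text{or}\qquad g(u)(\tilde\kappa-2)+\frac{\tilde\kappa}{1-u}+\frac{E}{N}=0. \tag{2.8}$$

Here $E$ collects the blocks $\ell_i$. By (2.6) it is affine in $(\tilde\kappa,\tilde v)$, with coefficients that are analytic in $(1/N,u,z)$ near $\{0\}\times I\times\mathcal C$.

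Thus (2.7) and (2.8) form a linear system for $(\tilde\kappa,\tilde v)$ with analytic coefficients. At $1/N=0$ it is block triangular and nonsingular, and its solution is $\tilde\kappa=\kappa(u)$, $\tilde v=H(z)^{-1}\hat G(u)$. For large $N$ it is therefore nonsingular, and its solution is close to this one in the $C^1$ norm. Finally $c^tD<0$, because $y>0$ and $\tilde\kappa>0$. So $D$ is a positive multiple of $-d$ •

We call *the model* the algorithm that uses the direction $(-\kappa(u)s,-y,H(z)^{-1}G(u))$ exactly. Adding $\tau$ times this vector changes $u$ into

$$U(u,\tau)=\frac{u(1-\tau)^2}{1-\kappa(u)\tau}.$$

We call $\tau$ the *length* of the step. The next lemma says that the length can be used to steer $u$, without the parabola $s=y^2$ blocking the step.

**Lemma 2.** *For $\lambda\in(0,1)$ and either objective, there are a compact interval $I\subset(0,1)$ with nonempty interior and a smooth function $\tau:I\times I\to(0,1)$ such that $U(u,\tau(u,u'))=u'$, and such that $\theta=\tau(u,u')/\lambda$ satisfies*

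$$u(1-\theta)^2<1-\kappa(u)\theta. \tag{2.9}$$

**Proof of Lemma 2.** Take $u_*$ with $0<1-u_*<\lambda^2/6$ and let $\tau_*=2-\kappa(u_*)$. Then $0<\tau_*\le2(1-u_*)<1$ and $(1-\tau_*)^2=1-\kappa(u_*)\tau_*$. Therefore

$$U(u_*,\tau_*)=u_*,\qquad \frac{\partial\log U}{\partial\tau}(u_*,\tau_*)=\frac{\tau_*}{(1-\tau_*)^2}\ne0 .$$

The implicit function theorem gives $\tau(u,u')$ near $(u_*,u_*)$. Inequality (2.9) is equivalent to $u\theta^2+(\kappa-2u)\theta<1-u$. At $u=u_*$ and $\theta=\tau_*/\lambda$, its left side is at most $6(1-u_*)^2/\lambda^2<1-u_*$. So a small interval $I$ around $u_*$ will do •

**Proof of Theorem 1.** Take $Z(z)=\operatorname{diag}(1+z,1-z)$, so that $H(z)$ is the number $h(z)=(1+z)^{-2}+(1-z)^{-2}$. Notice that $\lambda(1+a)=2a$. Pick $u_0\ne u_1$ in the interior of the interval $I$ of Lemma 2, and a $C^1$ function $G$ with

$$G(u)=\frac{2a\,h(a)}{\tau(u,u_1)}\ \text{ near }u_0,\qquad G(u)=-\frac{2a\,h(a)}{\tau(u,u_0)}\ \text{ near }u_1 .$$

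Consider the model near $(u,z)=(u_0,-a)$. The ray reaches the plane $z=1$ at length $\theta=(1-z)h(z)/G(u)$. For $z=-a$ this equals $\tau(u,u_1)/\lambda$. By (2.9) and continuity, the plane is reached before the parabola. The new values of $u$ and $z$ are then

$$u^+=U\Big(u,\frac{\lambda(1-z)h(z)}{G(u)}\Big),\qquad z^+=z+\lambda(1-z). \tag{2.10}$$

For $z=-a$ and all $u$ near $u_0$ we get $(u^+,z^+)=(u_1,a)$. So the Jacobian of (2.10) at $(u_0,-a)$ is upper triangular with diagonal $(0,1-\lambda)$.

In the same way, near $(u_1,a)$ the plane $z=-1$ blocks the step. The point $(u_1,a)$ goes to $(u_0,-a)$, and the Jacobian has the same form. Thus $(u_0,-a)$ is a fixed point of the map given by two steps, with eigenvalues $0$ and $(1-\lambda)^2$.

Now apply Lemma 1 with a small $\epsilon$ and a compact interval $\mathcal C$ that has $\pm a$ in its interior. The same planes block the steps, because (2.9) is strict. The map on $(u,z)$ given by two steps of the true algorithm is then $C^1$ close to that of the model. Therefore it has a fixed point $(\tilde u,\tilde z)$ near $(u_0,-a)$, with eigenvalues inside the unit disc. The formulas for $z^+$ have not changed, so $\tilde z=-a$.

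If $y^0>0$ and $(u^0,z^0)$ is near $(\tilde u,-a)$, then $z^{2k}\to-a$ and $z^{2k+1}\to a$. Each step multiplies $s$ and $y$ by positive factors that are bounded above by a constant less than $1$. Hence $(s^k,y^k)\to0$.

For (a), use the objective $s$ and add the restriction $s\le1$, which does not change the iterates. The optimal set is $\{(0,0)\}\times[-1,1]$. Suppose that there are $M$ blocks (1.3). Let $Y$ be $\operatorname{diag}(1/M,0)$ on each of them and zero on the scalar blocks. Then $Y$ is dual feasible, $S(0)Y=0$ and $S(0)+Y\succ0$. This is strict complementarity.

For (b), use the objective $y$ and replace $1\pm z\ge0$ by $1-s\pm z\ge0$. Now $\mathcal F=\{y^2\le s\le1-|z|\}$, and the only optimal solution is $(1,-1,0)$. The coefficients of the system (2.7), (2.8) become analytic functions of $(s,u,z)$, and at $s=0$ they are the same as before. So are the lengths at which the ray meets the two planes.

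Therefore two steps define an analytic map of $(s,u,z)$ near $(0,\tilde u,-a)$. It preserves the plane $s=0$, where it agrees with the map above. Its third eigenvalue at the fixed point is the product of the two factors that multiply $s$, which lies in $(0,1)$. So the fixed point is still attracting. The points near it with $s>0$ and $y=\sqrt{us}$ form the required open set •

## 3. Prescribing the iterates

**Proof of Theorem 2.** We use the objective $s$, the set $[-1,1]\times\mathcal K$ in the variables $(w,z)$, and the quantities $a$, $h$, $I$ and $\tau$ of section 2. The variable $w$ will alternate between $-a$ and $a$ and block every step.

Decrease $\epsilon$ so that the closed $2\epsilon/\lambda$ neighborhood of $\mathcal C$ lies in $\mathcal K^+$. For a sequence $\zeta^k$ as in the statement, $\zeta^k+(\zeta^{k+1}-\zeta^k)/\lambda\in\mathcal C$. Hence

$$\|z-\zeta^k\|\le\epsilon,\quad\|z^+-\zeta^{k+1}\|\le\epsilon\quad\Longrightarrow\quad z+(z^+-z)/\lambda\in\mathcal K^+. \tag{3.11}$$

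Let $\mathcal C'$ be the closed $\epsilon$ neighborhood of $\mathcal C$. By compactness there are vectors $F_1,\dots,F_J$ such that the maps

$$T_j(z)=z+H(z)^{-1}F_j$$

have this property: for all $z\in\mathcal C'$ and $\zeta\in\mathcal C$, some $j$ gives $\|T_j(z)-\zeta\|\le\epsilon/3$. Let $L$ be a common Lipschitz constant of the $T_j$ on $\mathcal C'$.

Take a closed interval $I_0$ in the interior of $I$, with $0<L|I_0|\le\epsilon/3$. Inside $I_0$ take $2J$ disjoint closed intervals $I_j^\pm$. Make them so short that the increasing affine maps $R_j^\pm$ from $I_j^\pm$ onto $I$ have slope at least $L+2$. Let $G$ be a $C^1$ function on $I$ with

$$G(u)=\frac{(\pm2a\,h(a),\ F_j)}{\tau(u,R_j^\pm(u))}\qquad\text{for }u\in I_j^\pm .$$

Suppose that $u\in I_j^\pm$, $w=\mp a$ and $z\in\mathcal C'$, and move the fraction $\lambda$ of the way to the hyperplane $w=\pm1$. This gives $w^+=\pm a$. In the model the step has length $\tau(u,R_j^\pm(u))$, so $(u^+,z^+)=(R_j^\pm(u),T_j(z))$. By (2.9) the hyperplane comes before the parabola.

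Take the program given by Lemma 1 with a small tolerance, and add $s\le1$. The same move along its direction defines a map $M_j^\pm:(u,z)\mapsto(u^+,z^+)$, which is $C^1$ close to that of the model. We may thus assume the following for all $j$ and both signs.

1. The hyperplane comes before the parabola. The step multiplies $s$ and $y$ by positive factors that are bounded above by a constant less than $1$.
2. $\|z^+-T_j(z)\|\le\epsilon/3$.
3. Along the graph of any $1$-Lipschitz function $I_j^\pm\to\mathcal C'$, the value $u^+$ increases with slope at least $L+1$ and covers $I_0$, and $z^+$ is $(L+1)$-Lipschitz in $u$.

The program does not depend on the sequence $\zeta^k$, which we now fix. We define $1$-Lipschitz functions $\gamma_k$ on $I_0$ with $\|\gamma_k-\zeta^k\|\le\epsilon$, starting with the constant $\gamma_0=\zeta^0$.

Given $\gamma_k$, choose $j$ so that $T_j$ takes one value of $\gamma_k$ to within $\epsilon/3$ of $\zeta^{k+1}$. Use the sign $+$ if $k$ is even and $-$ if $k$ is odd, and apply $M_j^\pm$ to the graph of $\gamma_k$ over $I_j^\pm$. By item 2 and $L|I_0|\le\epsilon/3$, every image satisfies $\|z^+-\zeta^{k+1}\|\le\epsilon$. By (3.11) and item 1, the hyperplane $w=\pm1$ is the first restriction that the ray meets. So on this graph $M_j^\pm$ is the true step of the algorithm. By item 3, the image contains the graph of a $1$-Lipschitz function $\gamma_{k+1}$ on $I_0$.

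Consider the points of the graph of $\gamma_0$ that the first $k$ chosen maps take successively into the graphs of $\gamma_1,\dots,\gamma_k$. They form a nonempty compact set, and these sets decrease with $k$. Let $(u^0,\zeta^0)$ lie in all of them. The starting point $(s,y,w,z)=(1/2,\sqrt{u^0/2},-a,\zeta^0)$ has the required properties •

## 4. Divergence without degeneracy

**Proof of Theorem 3.** Leave out the restriction $y_1+y_2\ge-1$ for the moment. Put $\ell_1=1+z$, $\ell_2=1-z$, $\eta_i=y_i/\ell_i$ and $\sigma_i=s_i-\ell_i\eta_i^2$. The $i$th block, and any increment of it, can be written as

$$P_i\begin{pmatrix}\sigma_i&0\\0&\ell_i\end{pmatrix}P_i^t\qquad\text{and}\qquad P_i\begin{pmatrix}\alpha_i&-\ell_i\omega_i\\-\ell_i\omega_i&\ell_i\delta_i\end{pmatrix}P_i^t,\qquad\text{where } P_i=\begin{pmatrix}1&\eta_i\\0&1\end{pmatrix}.$$

Here $\alpha_i$ and $\omega_i$ are free, $\delta_1=\Delta z/\ell_1$ and $\delta_2=-\Delta z/\ell_2$. The increment contributes $(\alpha_i/\sigma_i)^2+2\ell_i\omega_i^2/\sigma_i+\delta_i^2$ to $\Delta^t\nabla^2B\,\Delta$, and it changes $y_i$ by $\ell_i(\eta_i\delta_i-\omega_i)$.

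The vector $\Delta=-2d$ minimizes $\frac12\Delta^t\nabla^2B\,\Delta+2c^t\Delta$. It is therefore given by

$$\alpha_i=0,\qquad\omega_i=\sigma_i,\qquad \Big(\frac1{\ell_1^2}+\frac1{\ell_2^2}+\frac1{(R-z)^2}+\frac1{(R+z)^2}\Big)\Delta z=-2(\eta_1-\eta_2). \tag{4.12}$$

With $b_i=\ell_i\sigma_i/(1+\delta_i)$, the point $x+\Delta$ has

$$\sigma_i^+=(1-b_i)\sigma_i,\qquad\eta_i^+=\eta_i-b_i/\ell_i. \tag{4.13}$$

At $x+\theta\Delta$, the determinant of the $i$th block is

$$\sigma_i\ell_i\big(1+\theta\delta_i-\theta^2b_i(1+\delta_i)\big). \tag{4.14}$$

We will choose $x$ and $R$ so that $\Delta$ is the step of the algorithm and $\Delta z=-2z$. Let $z>0$ be small and $L=\ell_1/\ell_2$. For $\Delta z=-2z$ we have $1+\delta_1=1/L$ and $1+\delta_2=L$. Take

$$b_1=L\lambda^2-(L-1)\lambda,$$

which makes (4.14) vanish at $\theta=1/\lambda$ for $i=1$. Next consider the equation

$$(1-b_1)\rho^3-\rho+b_1/L^3=0. \tag{4.15}$$

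For $z=0$ it factors as $(\rho-1)\big((1-\lambda^2)(\rho^2+\rho)-\lambda^2\big)=0$. Since $\lambda^2>2/3$, it has a simple root $\rho>1$. (This is an oscillation of the kind found in [HV], with $\lambda^2$ in the place of $\lambda$.) The root persists for small $z$. Put

$$b_2=\frac{b_1}{\rho L^3},\qquad\sigma_1=\frac{b_1}{L\ell_1},\qquad\sigma_2=\frac{Lb_2}{\ell_2},\qquad \mu=\sqrt{\rho(1-b_1)} .$$

Then $\sigma_1=\rho\sigma_2$, and (4.15) says that $\mu^2=(1-b_2)/\rho<1$. Define $\eta_1$ and $\eta_2$ by

$$\eta_1-\mu\eta_2=b_1/\ell_1,\qquad\eta_2-\mu\eta_1=b_2/\ell_2 .$$

This determines $x$. As $z\to0$, the difference $\eta_1-\eta_2=(b_1/\ell_1-b_2/\ell_2)/(1+\mu)$ has a positive limit. Hence the last equation of (4.12) holds with $\Delta z=-2z$ for some $R$ of order $\sqrt z$.

For small $z$ we have $R<1$ and $|z-2z/\lambda|<R$. Also, for $i=2$ and $\theta=1/\lambda$, the last factor in (4.14) is close to $1-1/\rho>0$. So the ray $x+\theta\Delta$ meets the boundary exactly at $\theta=1/\lambda$, and the next iterate is $x+\Delta$.

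By (4.13), $\sigma_1^+=\mu^2\sigma_2$, $\sigma_2^+=\mu^2\sigma_1$, $\eta_1^+=\mu\eta_2$ and $\eta_2^+=\mu\eta_1$. In other words $x+\Delta=\Gamma x$, where

$$\Gamma(s_1,y_1,s_2,y_2,z)=(\mu^2s_2,\ \mu y_2,\ \mu^2s_1,\ \mu y_1,\ -z).$$

The linear map $\Gamma$ preserves the feasible region, changes $B$ by a constant and multiplies the objective by $\mu$. So it commutes with the algorithm, and the iterates are $\Gamma^kx$. Their accumulation points are $(0,0,0,0,\pm z)$.

Finally, restore the restriction $y_1+y_2\ge-1$. It changes the directions only by positive factors. The objective at the boundary points $\Gamma^k(x+\Delta/\lambda)$ tends to $0$, so this restriction blocks no step from some index $k_0$ on. We start at $\Gamma^{k_0}x$ •

## 5. Divergence for short steps

**Proof of Theorem 4.** The variables are $s$, $y_1,\dots,y_4$ and $z\in\mathbb R^2$. Let $J$ be the rotation by $\pi/2$ and $e_j=J^j(1,0)^t$. For a small $\epsilon\in(0,1/2)$, to be fixed below, we minimize $s$ subject to

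$$s\le1,\qquad\begin{pmatrix}1+z_1&z_2\\z_2&1-z_1\end{pmatrix}\succeq0,$$

and, for $j=1,\dots,4$,

$$y_j\ge0,\qquad\begin{pmatrix}s&y_j\\y_j&4(1+\epsilon e_j^tz)\end{pmatrix}\succeq0,\qquad\begin{pmatrix}s&y_j\\y_j&7(1+\epsilon e_{j+1}^tz)\end{pmatrix}\succeq0 .$$

The optimal set is the disc $s=0$, $y=0$, $\|z\|\le1$. Put $\eta=y/\sqrt s$, $\sigma=1-\|z\|^2$ and $\Omega(z)=-\log\sigma$. Up to a function of $s$ alone, the barrier is $\Phi(\eta,z)+\Omega(z)$, where

$$\Phi(\eta,z)=\sum_{j=1}^4\phi(\eta_j,\epsilon e_j^tz,\epsilon e_{j+1}^tz),\qquad \phi(t,a,b)=-\log(4+4a-t^2)-\log(7+7b-t^2)-\log t .$$

All the terms are convex in $(\eta,z)$, and $\eta_j^2<8$. Hence the eigenvalues of $\Phi_{\eta\eta}$ and of $\nabla^2(\Phi+\Omega)$ are at least $1/8$.

We follow the quantities

$$q=\Phi_\eta=\sqrt s\,\nabla_yB,\qquad p=\Phi_z+2z/\sigma=\nabla_zB .$$

Along a continuous trajectory $p$ is constant. We will see that the error of the discretization makes $p$ spiral to infinity.

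*The drift.* Let $\eta^*(z)$ be the solution of $q=0$. Let $p^*(z)$ and $W(z)$ be the values of $p$ and of the product $\Phi_{z\eta}\,\eta$ at $(\eta^*(z),z)$. We compute $W$ for small $\epsilon$.

With $\xi_1=t^2/(4+4a)$ and $\xi_2=t^2/(7+7b)$, the equation $\phi_t=0$ is

$$\frac{\xi_1}{1-\xi_1}+\frac{\xi_2}{1-\xi_2}=\frac12. \tag{5.16}$$

Moreover $t\phi_{at}=-2X$ and $t\phi_{bt}=-2Y$, where $X=g(\xi_1)/(1+a)$ and $Y=g(\xi_2)/(1+b)$. Through (5.16) we regard $X$ and $Y$ as functions of $(a,b)$.

At $a=b=0$ we have $t=1$, $\xi_1=1/4$, $\xi_2=1/7$, $g(\xi_1)=4/9$ and $g(\xi_2)=7/36$. Differentiating (5.16) there gives

$$d\log\xi_1=\tfrac7{23}(db-da),\qquad d\log\xi_2=\tfrac{16}{23}(da-db).$$

Since $\xi g'(\xi)=g(\xi)(1+\xi)/(1-\xi)$, we get

$$dX=-\tfrac49\,da+\tfrac{140}{621}(db-da),\qquad dY=-\tfrac7{36}\,db+\tfrac{112}{621}(da-db).$$

Now $W=-2\epsilon\sum_j(Xe_j+Ye_{j+1})$, where the $j$th term is evaluated at $(\epsilon e_j^tz,\epsilon e_{j+1}^tz)$. We have $\sum e_j=0$, $\sum e_je_j^tz=2z$ and $\sum e_{j+1}e_j^t=-\sum e_je_{j+1}^t=2J$. Therefore

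$$W(z)=4\epsilon^2(\alpha z+\beta Jz)+O(\epsilon^3\|z\|^2),\qquad\alpha=\tfrac{23}{36}+\tfrac{28}{69},\qquad\beta=\tfrac{28}{621}.$$

The identity $\sum e_j=0$ also gives $p^*(z)=2z/\sigma+O(\epsilon^2\|z\|)$. Identify $\mathbb R^2$ with $\mathbb C$, so that $J$ is the multiplication by $i$. For $0<|z|<1$ we obtain

$$W(z)=4\epsilon^2|z|\,\frac{p^*(z)}{|p^*(z)|}\,\big(\alpha+i\beta+O(\epsilon)\big). \tag{5.17}$$

Fix $\epsilon$ so that the term $O(\epsilon)$ has modulus at most $\beta/2$. This defines the program.

*One step.* Fix $x^0\in\mathcal F^+$ with $p^0\ne0$. This excludes only a proper algebraic set. The set of $(\eta,z)$ with $|z|\le1$ and $\|q\|\le\|q^0\|+1$ is a compact subset of the domain of $\Phi$. The following estimates are uniform on its part with $|z|<1$, and their constants may depend on $x^0$.

Write a step in the direction $-d$ as

$$\Delta s=-\tau s,\qquad\Delta y=\sqrt s\,(\nu-\tau\eta/2),\qquad\Delta z=v,$$

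with $\tau>0$. The derivative of $\eta$ in this direction is $\nu$. The derivatives of $\nabla_yB=q/\sqrt s$ and of $\nabla_zB$ vanish, so

$$\Phi_{\eta\eta}\nu+\Phi_{\eta z}v=-\tau q/2,\qquad\Phi_{z\eta}\nu+\Phi_{zz}v+\nabla^2\Omega\,v=0. \tag{5.18}$$

It follows that $\nu$, $v$ and $F=\nabla^2\Omega\,v$ are $O(\tau\|q\|)$.

The function $\Omega$ needs care, because $\sigma$ may be small. From $F=2v/\sigma+4z(z^tv)/\sigma^2$ we get $|v|\le\sigma|F|/2$ and $|z^tv|\le\sigma^2|F|/2$. Thus $\sigma^+=\sigma(1-\omega)$, with $\omega=(2z^tv+|v|^2)/\sigma=O(\sigma|F|)$. For small $\tau$,

$$\frac{2(z+v)}{\sigma^+}=\frac{2(z+v)}{\sigma}\big(1+\omega+O(\omega^2)\big)=\frac{2z}\sigma+F+O(|F|^2). \tag{5.19}$$

The new value of $\eta$ is

$$\eta^+=\frac{(1-\tau/2)\eta+\nu}{\sqrt{1-\tau}}=\eta+\nu+\frac{\tau^2}8\eta+O\big(\tau^2(\tau+\|q\|)\big). \tag{5.20}$$

These formulas show that there is $\bar\tau>0$ such that all steps with $\tau\le\bar\tau$ are feasible. Steps with $\tau>1$ are not. So the step of the algorithm has $\bar\tau\lambda_k\le\tau_k\le\lambda_k$.

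Now expand $\Phi_\eta$ and $\Phi_z$, using (5.18), (5.19), (5.20) and $\|\eta-\eta^*(z)\|\le8\|q\|$. The result is

$$q^+=(1-\tau/2)\,q+O(\tau^2),\qquad p^+=p+\frac{\tau^2}8W(z)+O\big(\tau^2(\tau+\|q\|)\big). \tag{5.21}$$

*All steps.* Let $\bar\lambda$ be small. By induction, the first formula in (5.21) gives

$$\|q^k\|\le\|q^0\|\prod_{j<k}(1-\tau_j/2)+C\bar\lambda, \tag{5.22}$$

with $C$ independent of $\bar\lambda$. In particular, the iterates stay in the set where the estimates hold. Therefore $\sum\tau_k^2=\infty$, $\sum\tau_k=\infty$, and $(s^k,y^k)\to0$.

Suppose that $\|q\|\le\delta$, $\tau\le\delta$ and $|p|\ge|p^0|/2$. Then $p=p^*(z)+O(\delta)$. For small $\delta$ this gives $|p^*(z)|\geq|p^0|/3$, which keeps $z$ away from $0$. By (5.17) and (5.21), we can fix $\delta>0$ and $0<c_1<c_2$ such that, under these three conditions,

$$p^+=p\Big(1+\frac{\tau^2}{|p|}\,\chi\Big),\qquad\text{with }\operatorname{Re}\chi,\ \operatorname{Im}\chi\in[c_1,c_2]. \tag{5.23}$$

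Let $k_0$ be the first index at which the first term on the right of (5.22) is at most $\delta/2$. The sum $\sum_{j<k_0}\tau_j$ has a bound that does not depend on $\bar\lambda$. So (5.21) gives $|p^{k_0}-p^0|=O(\bar\lambda)$. Take $\bar\lambda\le\delta$ so small that $C\bar\lambda\le\delta/2$ and $|p^{k_0}-p^0|\le|p^0|/2$.

Since (5.23) implies $|p^+|\ge|p|+c_1\tau^2$, it holds for all $k\ge k_0$, and $|p^k|\to\infty$. It also shows that the increments of $\arg p^k$ are positive, tend to $0$, and for large $k$ are at least a fixed positive multiple of the increments of $\log|p^k|$. Hence $\arg p^k\to\infty$, and $p^k/|p^k|$ accumulates at every point of the unit circle.

Finally, $p=2z/\sigma+O(1)$, so $\sigma^k\to0$ and $z^k-p^k/|p^k|\to0$. The accumulation points of $x^k$ are thus exactly the points with $s=0$, $y=0$ and $|z|=1$ •

## 6. Convergence for two variables

**Proof of Theorem 5.** The algorithm is invariant under affine changes of variables. So we may write $x=(f,z)$, where $f$ is the objective and its minimum is $0$. The values $f^k$ decrease to some $\bar f\ge0$.

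Let $\|v\|_x^2=v^t\nabla^2B(x)v$. Then $\|v\|_x$ is the Frobenius norm of $S(x)^{-1/2}(v_1A_1+v_2A_2)S(x)^{-1/2}$. This gives the standard inclusions

$$\|v\|_x\le1\quad\Longrightarrow\quad x\pm v\in\mathcal F\quad\Longrightarrow\quad\|v\|_x\le\sqrt m. \tag{6.24}$$

We claim that, if $\Lambda$ is a compact interval of values taken by $f$ on $\mathcal F^+$, then there is $K$ such that

$$|d_z(x)|\le K(1+|z|)\,d_f(x)\qquad\text{for }x\in\mathcal F^+\text{ with }f\in\Lambda. \tag{6.25}$$

The proof of this claim will not use the existence of an optimal solution.

Since $A_2\ne0$, no section of $\mathcal F$ at constant $f$ is a whole line. On the open interval $f(\mathcal F^+)$, each endpoint of the section is either always infinite, or a finite convex or concave function of $f$. The finite ones have a Lipschitz constant $L>0$ on a closed $\rho_0$ neighborhood of $\Lambda$.

Let $\delta$ be the distance from $z$ to the nearest finite endpoint, so that $\delta=O(1+|z|)$. Scale $d$ so that $\|d\|_x=1$. Then $d_f$ is the maximum of $v_f$ over $\|v\|_x\le1$. By (6.24), the points $x\pm d$ lie on the feasible side of a line that supports $\mathcal F$ at that endpoint. Therefore

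$$|d_z|\le\delta+Ld_f .$$

On the other hand, $x\pm(\rho,0)\in\mathcal F$ for $\rho=\min(\delta/L,\rho_0)$. So (6.24) gives $d_f\ge\rho/\sqrt m$, and $\delta\le\sqrt m\,(L+\delta/\rho_0)\,d_f$. This proves (6.25).

Whenever (6.25) holds at all the iterates, we have

$$|z^{k+1}-z^k|\le K(1+|z^k|)(f^k-f^{k+1}).$$

This gives first $1+|z^k|\le(1+|z^0|)e^{Kf^0}$, and then $\sum|z^{k+1}-z^k|<\infty$. So $x^k$ converges.

If $\bar f>0$, we take $\Lambda=[\bar f,f^0]$ and we are done. If $\bar f=0$ and the optimal solution is unique, then the set $\{x\in\mathcal F:f\le f^0\}$ is compact, and $x^k$ converges to that solution.

In the remaining case $\bar f=0$ and the optimal set is a segment or a ray. The matrices $S(0,z)$ have the same nonzero kernel at all points of its relative interior, and $A_2$ vanishes on this kernel. In a suitable orthonormal basis,

$$S(f,z)=\begin{pmatrix}P(f,z)&fQ^t\\ fQ&fR\end{pmatrix},$$

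where $P$ is affine, $Q$ and $R$ are constant, and $P(0,z)\succ0$ on that relative interior. Also $R\succ0$, because $\mathcal F^+\ne\emptyset$.

Consider the affine matrix function

$$\tilde S(f,z)=\operatorname{diag}\big(P(f,z)-fQ^tR^{-1}Q,\ 1+f\big).$$

Its two coefficient matrices are linearly independent. For $f>0$ we have $S\succ0$ if and only if $\tilde S\succ0$, and the two barriers differ by a function of $f$ alone. So they define the same direction $d$, up to a positive factor.

But $\tilde S$ is positive definite at $x^0$ and at some points with $f=0$. We can therefore apply the claim to $\tilde S$, with $\Lambda=[0,f^0]$. This gives (6.25) at all the iterates, and $x^k$ converges •
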